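\documentclass[letterpaper,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}

\title{\LARGE \bf Finite Preview Attains the Non-Causal $H_\infty$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much disturbance preview is needed to match the optimal non-causal controller in the $H_\infty$ norm. We consider a discrete-time, linear time-invariant plant with a quadratic cost on two-sided signals. Liu and Seiler proved that the optimal norm with $p$ steps of preview tends to the non-causal norm, and that the optimal regret tends to zero. We keep their assumptions, which include a nonsingular state matrix, and suppose that the non-causal norm is nonzero. We show that the $H_\infty$ limit is then attained at a finite $p$, by a static controller, and we bound the required preview explicitly. A dynamic controller attains the same norm with regret within a factor $1+o(1)$ of the optimum. We also prove that the central $H_\infty$ preview controller converges to the non-causal controller. When the state matrix may be singular or the non-causal norm may vanish, we characterize when finite preview suffices and find the asymptotic size of the gap when it does not. In the example of Liu and Seiler, three steps of preview are necessary and sufficient.
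\end{abstract}

\section{INTRODUCTION}

This paper compares controllers that see $p$ future values of a disturbance with the non-causal controller that sees all of them. The plant is discrete-time, linear and time-invariant (LTI). The comparison is made in two ways: through the optimal closed-loop $H_\infty$ norm $\gamma_{\infty,p}$, and through the optimal additive regret $\gamma_{R,p}$. Liu and Seiler \cite{LS26} showed that $\gamma_{\infty,p}$ tends to the non-causal norm $\gamma_{nc}$ and that $\gamma_{R,p}\to0$. Their proof bounds both $\gamma_{\infty,p}^2-\gamma_{nc}^2$ and $\gamma_{R,p}^2$ by a geometric sequence. They left the convergence of the $H_\infty$ controller itself as future work.

Synthesis at a prescribed level $\gamma$ is well understood, both for preview control \cite{Kojima03,Katoh04,TM05,Hazell08} and for the dual problem of fixed-lag smoothing \cite{Mirkin03,MT04,Bolzern04,CF06}. It is also known that $H_\infty$ performance can \emph{saturate}, that is, reach its limit at a finite lag. The closest work is that of Mirkin and Meinsma \cite{MM02}, who give necessary and sufficient conditions for saturation in continuous-time smoothing. A scalar instance of saturation under amplitude-bounded disturbances appears in \cite{Yu20}. We claim neither the phenomenon nor the solvability tests at a fixed level as new.

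Regret-optimal control without preview was reduced to a Nehari problem by Sabag, Goel, Lale and Hassibi \cite{Sabag21}, and preview can be included by state augmentation \cite{GH23}. Trade-offs between regret-type and $H_\infty$ objectives are studied in \cite{LS24}. The $H_2$ preview controller of \cite{LLS25}, which truncates the non-causal law, is the one used in the proofs of \cite{LS26}.

In this paper, we replace the limit in \cite{LS26} by an equality. Under the assumptions of \cite{LS26} and the condition $\gamma_{nc}>0$, we prove three results. First, saturation always occurs: $\gamma_{\infty,p}=\gamma_{nc}$ for all $p$ above an explicit bound. The optimal norm is attained by changing at most $n_x$ feedforward gains of the $H_2$ preview controller, where $n_x$ is the state dimension (Theorem~\ref{thm:main}). Second, one controller can have norm exactly $\gamma_{nc}$ and regret $(1+o(1))\gamma_{R,p}$ (Theorem~\ref{thm:regret}). Third, the central controller used in \cite{LS26} converges to the non-causal one, uniformly over the design level $\gamma>\gamma_{nc}$ (Theorem~\ref{thm:central}). Finally, we drop both the nonsingularity of the state matrix and the condition $\gamma_{nc}>0$. Saturation can then fail, and Theorem~\ref{thm:gap} gives the gap up to a factor $1+o(1)$. To our knowledge these four results are new.

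\section{PROBLEM FORMULATION}

The plant is
\begin{align}
\label{eq:plant}
x(t+1)=Ax(t)+B_dd(t)+B_uu(t),
\end{align}
with $x(t)\in\R^{n}$, $d(t)\in\R^{n_d}$ and $u(t)\in\R^{n_u}$. We write $n$ for $n_x$. Signals belong to $\ell_2=\ell_2(\mathbb Z)$, as in \cite{LS24,Sabag21}, and $\ell_2^+$ is the subspace of signals that vanish for $t<0$. Remark~\ref{rem:onesided} explains this choice. The cost of a controller $K$ is
\begin{align}
J(K,d):=\sum_{t=-\infty}^{\infty}x(t)^\top Qx(t)+u(t)^\top Ru(t).
\end{align}
The assumptions of \cite{LS26} are: (i) $Q\succeq0$ and $R\succ0$; (ii) $(A,B_u)$ is stabilizable; (iii) $A$ is nonsingular; (iv) $(A,Q)$ has no unobservable mode on the unit circle $\T$. Conditions (i), (ii) and (iv) are in force throughout. We say explicitly when (iii) is used.

The discrete-time algebraic Riccati equation (DARE)
\begin{align}
X=A^\top XA+Q-A^\top XB_uH^{-1}B_u^\top XA,\qquad H:=R+B_u^\top XB_u,
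\end{align}
has a stabilizing solution $X\succeq0$ \cite{ZDG96}. Set $K_v:=H^{-1}B_u^\top$, $K_x:=K_vXA$ and $\tilde A:=A-B_uK_x$. The spectral radius $\rho$ of $\tilde A$ is less than one. Since $\tilde A=(I+B_uR^{-1}B_u^\top X)^{-1}A$, condition (iii) is equivalent to $\det\tilde A\ne0$. We abbreviate
\[
F:=\tilde A^\top,\qquad C:=H^{-1/2}B_u^\top,\qquad D:=XB_d .
\]
The optimal non-causal controller $K_{nc}$ is \cite{LS24}
\begin{align}
\label{eq:Knc}
u(t)=-K_xx(t)-K_vw(t),\qquad w(t):=\sum_{j=0}^\infty F^jD\,d(t+j).
\end{align}

A controller with $p$ steps of preview receives $i_p(t):=\{x(t),d(t),\dots,d(t+p)\}$ at time $t$ and may have memory. Formally, we identify it with a map from $d\in\ell_2$ to an $\ell_2$ solution $(x,u)$ of \eqref{eq:plant}. The map sends $0$ to $0$, and $(x(t),u(t))$ depends only on $d(s)$ for $s\le t+p$. Its norm and its regret are defined by
\begin{align}
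\gamma_\infty(K)^2:=\sup_{d\ne0}\frac{J(K,d)}{\|d\|^2},\qquad
\gamma_R(K)^2:=\sup_{d\ne0}\frac{J(K,d)-J(K_{nc},d)}{\|d\|^2}.
\end{align}
The infima over such controllers are $\gamma_{\infty,p}$ and $\gamma_{R,p}$, and $\gamma_{nc}:=\gamma_\infty(K_{nc})$. Every controller constructed below is finite-dimensional, LTI and internally stabilizing. By Lemma~\ref{lem:test}, restricting to this class does not change the infima.

The condition $\gamma_{nc}>0$ is mild. If $\gamma_{nc}=0$, then $K_{nc}$ produces $u=0$ and $Qx=0$ for every $d$, so $QA^kB_d=0$ for all $k\ge0$. In particular, $\gamma_{nc}>0$ whenever $Q\succ0$ and $B_d\ne0$.

\section{BACKGROUND: PREVIEW CONTROL AS A NEHARI PROBLEM}

This section collects known tools in the form that we need. The symbol $z$ denotes both the forward shift and the complex variable. Transfer functions are real and rational. We call one \emph{stable} if it has no poles in $|z|\ge1$, including $\infty$.

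The first lemma is the completion of squares in \cite[Theorem~1]{LS24}. Define $G(z):=C(I-zF)^{-1}D$ and
\begin{align}
\label{eq:Phi}
\Phi(z):=B_d^\top(I-zF)^{-1}D+D^\top(I-z^{-1}\tilde A)^{-1}B_d-B_d^\top D-G(1/z)^\top G(z).
\end{align}

\begin{lemma}
\label{lem:square}
For an $\ell_2$ solution of \eqref{eq:plant}, let $v:=H^{1/2}(u+K_xx)$ and $e:=v+Cw=v+Gd$. Then
\begin{align}
\label{eq:stage}
x(t)^\top Qx(t)+u(t)^\top Ru(t)=|e(t)|^2+\phi(t)+V(t)-V(t+1),
\end{align}
where $V:=x^\top Xx+2x^\top Fw$ and $\phi:=2d^\top B_d^\top w-d^\top B_d^\top Dd-|Cw|^2$. Consequently
\begin{align}
\label{eq:cost}
J(K,d)=\|e\|^2+\langle d,\Phi d\rangle,\qquad J(K_{nc},d)=\langle d,\Phi d\rangle .
\end{align}
\end{lemma}
\begin{proof}
Write $x_+=x(t+1)=\tilde Ax+C^\top v+B_dd$. By the DARE, the stage cost equals
\[
|v|^2+x^\top Xx-(x_+-B_dd)^\top X(x_+-B_dd).
\]
Since $Dd(t)=w(t)-Fw(t+1)$, we have
\[
x_+^\top Dd=x^\top Fw+v^\top Cw+d^\top B_d^\top w-x_+^\top Fw(t+1).
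\]
Substitution gives \eqref{eq:stage}. Summing over $t$ gives \eqref{eq:cost}, because $e=0$ for $K_{nc}$.
\end{proof}

Thus $\Phi\succeq0$ on $\T$ and $\gamma_{nc}^2=\max_\T\lambda_{\max}(\Phi)$.

Fix $p$, and let $E$ be a transfer function without poles on $\T$. We say that $E$ has \emph{tail} $Y$ if its Fourier coefficient at $z^j$ is $CF^jY$ for every $j>p$. Comparing coefficients gives the rule
\begin{align}
\label{eq:rule}
E\text{ has tail }Y,\ \ M=\sum_{k\ge0}M_kz^{-k}\text{ is stable}
\quad\Longrightarrow\quad EM\text{ has tail }\sum_{k\ge0}F^kYM_k .
\end{align}
If $E$ has tail $D$, then $z^{-p}(E-G)$ is stable. Hence
\begin{align}
\label{eq:KE}
u=-K_xx+H^{-1/2}(E-G)d
\end{align}
is a stabilizing LTI controller with $p$ steps of preview, and $e=Ed$. By \eqref{eq:cost}, it satisfies
\begin{align}
\label{eq:perf}
\gamma_\infty(K)^2=\max_\T\lambda_{\max}(\Phi+E^*E),\qquad \gamma_R(K)=\|E\|_\infty .
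\end{align}

For $d\in\ell_2^+$ put $\cL_Yd:=\sum_{j\ge0}F^jYd(j)$. Define
\[
\cL:=\cL_D,\qquad W:=\sum_{k\ge0}\tilde A^kC^\top CF^k,\qquad \Gamma_p:=W^{1/2}F^{p+1}\cL ,
\]
and let $T_\Phi$ be the compression of $\Phi$ to $\ell_2^+$. Then $\|T_\Phi\|=\gamma_{nc}^2$. We use two classical facts.
\begin{itemize}
\item \emph{Nehari's theorem} \cite{Glover84,ZDG96}. Among transfer functions with tail $Y$, the minimum of $\|E\|_\infty$ is attained. It equals the norm of the Hankel matrix $[CF^{p+1+i+j}Y]_{i,j\ge0}$, which is $\|W^{1/2}F^{p+1}\cL_Y\|$.
\item \emph{Spectral factorization} \cite{BF16}. Suppose that a square transfer function has no poles on $\T$, is positive semidefinite there, and has determinant not identically zero. Then it equals $M^*M$ on $\T$ for a square stable $M$ that is invertible in $|z|>1$, including $\infty$. If it is positive definite on $\T$, then $M^{-1}$ is stable.
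\end{itemize}

The next lemma is the preview form of the regret formula in \cite{Sabag21} and of the Toeplitz-plus-Hankel formula for two-block problems \cite{VJ84,HK98}. We include a proof because we need the boundary level $\gamma=\gamma_{nc}$.

\begin{lemma}
\label{lem:test}
For every $p\ge0$,
\begin{align}
\label{eq:formulas}
\gamma_{R,p}=\|\Gamma_p\|,\qquad \gamma_{\infty,p}^2=\|T_\Phi+\Gamma_p^*\Gamma_p\|.
\end{align}
Suppose also that $\gamma\ge\gamma_{nc}$ and $\det(\gamma^2I-\Phi)\not\equiv0$. Let $M$ be a spectral factor of $\gamma^2I-\Phi$, write $M^{-1}=\sum_{k\ge0}\tilde M_kz^{-k}$ for $|z|>1$, and put $Y:=\sum_kF^kD\tilde M_k$. Then $\gamma_{\infty,p}\le\gamma$ if and only if
\begin{align}
\label{eq:test}
\|W^{1/2}F^{p+1}\cL_Y\|\le1 .
\end{align}
In that case a controller of the form \eqref{eq:KE} satisfies $\gamma_\infty(K)\le\gamma$.
\end{lemma}
\begin{proof}
Let $d\in\ell_2^+$ and $t\le-p-1$. Any preview controller has $v(t)=0$, so $e(t)=CF^{-t}\cL d$. Therefore $\|e\|\ge|\Gamma_pd|$, which proves ``$\ge$'' in both formulas of \eqref{eq:formulas}. Nehari's theorem with tail $D$ gives equality in the first.

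The coefficients $\tilde M_k$ grow at most polynomially, so $Y$ is well defined. From $M^{-1}M=I$ we obtain $\sum_kF^kYM_k=D$, and hence $\cL_YM=\cL$ on $\ell_2^+$. The space $M\ell_2^+$ is dense in $\ell_2^+$, because it contains $(\det M)\ell_2^+$ and $\det M$ is outer. Now $\|T_\Phi+\Gamma_p^*\Gamma_p\|\le\gamma^2$ means that $|\Gamma_pd|\le\|Md\|$ for all $d\in\ell_2^+$. By density, this is equivalent to \eqref{eq:test}.

If \eqref{eq:test} holds, choose $E'$ with tail $Y$ and $\|E'\|_\infty\le1$. By \eqref{eq:rule}, $E:=E'M$ has tail $D$, and $E^*E\preceq\gamma^2I-\Phi$. So $\gamma_\infty(K)\le\gamma$ by \eqref{eq:perf}. This argument applies to every $\gamma>\gamma_{nc}$, which gives equality in the second formula.
\end{proof}

In particular, $\gamma_{R,p}$ is nonincreasing and $\gamma_{R,p}=O(\|\tilde A^p\|)$.

\begin{remark}
\label{rem:onesided}
The cost in \cite{LS26} is written as a sum from $t=0$ with $x(0)=0$, while its $H_\infty$ norms are those of an augmented plant that starts at rest. The latter amounts to the convention used here. The literal one-sided reading makes the $H_\infty$ question trivial. Indeed, summing \eqref{eq:stage} over $t\ge0$ shows that the one-sided non-causal cost is $\langle d,(T_\Phi+\Gamma_0^*\Gamma_0)d\rangle$. Its supremum over $\|d\|=1$ is $\gamma_{\infty,0}^2$, so preview would bring no improvement at all; compare \cite{HK98}.
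\end{remark}

Finally, we recall the controller used in \cite{LS26}. The augmented state $\hat x(t):=(x(t),d(t),\dots,d(t+p-1))$ evolves with input $(u(t),d(t+p))$. Call the corresponding matrices $(\hat A,\hat B)$, and take the weights $\mathrm{diag}(Q,0)$ and $\hat R:=\mathrm{diag}(R,-\gamma^2I)$. For $\gamma>\gamma_{\infty,p}$, the DARE for these data has a stabilizing solution $\hat X\succeq0$ \cite[Theorem~9.2]{Stoorvogel}. This means that $\hat S:=\hat R+\hat B^\top\hat X\hat B$ is invertible and that $\hat A-\hat B\hat K$ is Schur, where $\hat K:=\hat S^{-1}\hat B^\top\hat X\hat A$. Let $\hat X_{1}$ be the first $n$ rows of $\hat X$, and let $\hat X_{11}$ be its leading $n\times n$ block. For $p\ge1$, the \emph{central controller} is
\begin{align}
\label{eq:central}
u(t)=-(R+B_u^\top\hat X_{11}B_u)^{-1}B_u^\top\hat X_1\,\mathrm{col}\big(Ax(t)+B_dd(t),\,d(t+1),\dots,d(t+p)\big).
\end{align}

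\section{Main Results}

Define
\[
\Psi:=\gamma_{nc}^2I-\Phi,\qquad T:=\gamma_{nc}^2I-T_\Phi\succeq0,\qquad a(z):=\det(zI-\tilde A).
\]
By \eqref{eq:perf}, the controller \eqref{eq:KE} attains $\gamma_{nc}$ exactly when $E^*E\preceq\Psi$ on $\T$. The matrix $\Psi$ is singular at the peak frequencies of $\Phi$, so it is not enough for $E$ to be small. The next lemma shows that, under (iii), there are only finitely many such frequencies, and it bounds $\Psi$ from below at all others. For a monic polynomial $q$ of degree $n$, we write $\hat q(s):=s^nq(1/s)$.

\begin{lemma}
\label{lem:det}
Assume (iii) and $\gamma_{nc}>0$. There are a real monic polynomial $q$ of degree $n$, with all zeros in $|z|\le1$, and a constant $c\ge|\det\tilde A|$ such that, on $\T$,
\begin{align}
\label{eq:margin}
\det(I-\Phi/\gamma_{nc}^2)=c\,\frac{|q|^2}{|a|^2},\qquad
\Psi\succeq c\,\gamma_{nc}^2\,\frac{|q|^2}{|a|^2}\,I .
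\end{align}
\end{lemma}
\begin{proof}
Let $\omega(z):=(I-zF)^{-1}D$ and $\xi(z):=(zI-\tilde A)^{-1}(B_d-C^\top C\omega(z))$. Then \eqref{eq:Phi} reads
\begin{align}
\label{eq:Phi2}
\Phi=B_d^\top(\omega-D)+zD^\top\xi .
\end{align}
By (iii), $\xi$ is finite at $z=0$. Since $\omega(0)=D$, it follows that $\Phi(0)=0$.

Substituting $z\xi=\tilde A\xi+B_d-C^\top C\omega$ into \eqref{eq:Phi2} gives $\Phi=\bar C\mathcal A(z)^{-1}\bar B$, where
\[
\mathcal A(z):=\bmtx zI-\tilde A&C^\top C\\0&I-zF\emtx,\qquad
\bar B:=\bmtx B_d\\D\emtx,\qquad
\bar C:=\bmtx D^\top\tilde A&\ B_d^\top-D^\top C^\top C\emtx .
\]
We have $\det\mathcal A(z)=z^na(z)a(1/z)$. Hence
\[
\chi(z):=a(z)a(1/z)\det(I-\Phi(z)/\gamma_{nc}^2)=z^{-n}\det\big(\mathcal A(z)-\bar B\bar C/\gamma_{nc}^2\big)
\]
is a real Laurent polynomial with exponents in $[-n,n]$. It is nonnegative on $\T$. Because $\Phi(0)=0$, its coefficient at $z^{-n}$ is $a(0)\ne0$. The Fej\'er--Riesz theorem gives $\chi(z)=c\,q(z)q(1/z)$ with $c>0$ and $q$ as stated. Comparing coefficients at $z^{-n}$ yields $c\,q(0)=a(0)$. Since $|q(0)|\le1$, we get $c\ge|\det\tilde A|$.

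On $\T$, the eigenvalues of $I-\Phi/\gamma_{nc}^2$ lie in $[0,1]$. The smallest is therefore at least their product, which proves the inequality in \eqref{eq:margin}.
\end{proof}

We now build a controller whose error $E$ contains the factor $q$. Write $\hat q(s)=\sum_{k=0}^nq_ks^k$. This polynomial has no zeros in $|s|<1$, so $Y_p:=\hat q(F)^{-1}F^{p+1}D$ is well defined. For $p\ge n-1$, let $K_{q,p}$ be the controller
\begin{align}
\label{eq:Kq}
u(t)=-K_xx(t)-K_v\sum_{j=0}^pF^jD\,d(t+j)
+K_v\sum_{i=1}^n\Big(\sum_{k=i}^nq_kF^{k-i}\Big)Y_p\,d(t+p+1-i).
\end{align}
It is a static function of $i_p(t)$. The first two terms are the $H_2$ preview controller of \cite{LLS25}. The third term accounts for the unseen disturbance by extrapolating it with the recurrence $q(z)d=0$.

\begin{theorem}
\label{thm:main}
Assume (i)--(iv) and $\gamma_{nc}>0$. Suppose that $p\ge n-1$ and that, for some $r\in(\rho,1)$,
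\begin{align}
\label{eq:pcond}
\frac{4^n\,r^{p+1}}{(1-r)^{n+1}(r-\rho)^n}\,\gamma_{R,0}\le\gamma_{nc}\,|\det\tilde A|^{1/2}.
\end{align}
Then $K_{q,p}$ is stabilizing and
\begin{align}
\gamma_\infty(K_{q,p})=\gamma_{\infty,p}=\gamma_{nc}.
\end{align}
In particular, this holds whenever
\begin{align}
\label{eq:pbound}
p\ge\frac{2}{1-\rho}\left[(2n+1)\log\frac4{1-\rho}+\log\frac{\gamma_{\infty,0}}{\gamma_{nc}}+\frac12\log\frac1{|\det\tilde A|}\right].
\end{align}
Moreover, there is a constant $\kappa$ such that $\gamma_R(K_{q,p})\le\kappa\gamma_{R,p}$ for all $p\ge n-1$.
\end{theorem}
\begin{proof}
Let
\begin{align}
\label{eq:Eq}
E(z):=z^{p+1}\hat q(1/z)\,C(I-zF)^{-1}Y_p .
\end{align}
For $j>p$, its coefficient at $z^j$ is $CF^{j-p-1}\hat q(F)Y_p=CF^jD$. For $1\le i\le n$, its coefficient at $z^{p+1-i}$ is $\sum_{k=i}^nq_kCF^{k-i}Y_p$. All other coefficients vanish. So $E$ has tail $D$, and \eqref{eq:KE} is exactly \eqref{eq:Kq}.

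On $\T$ we have $|\hat q(1/z)|=|q(z)|$. By \eqref{eq:margin}, $E^*E\preceq\Psi$ holds provided that
\begin{align}
\label{eq:suff}
|a(z)|\,\|C(I-zF)^{-1}Y_p\|\le\gamma_{nc}\sqrt c\qquad\forall z\in\T .
\end{align}
Fix $z\in\T$. Put $\varphi(s):=s^p/((1-zs)\hat q(s))$ and $g(s):=CF(sI-F)^{-1}D$. The function $\varphi$ is analytic in $|s|<1$, so
\[
C(I-zF)^{-1}Y_p=CF\varphi(F)D=\frac1{2\pi \mathrm i}\oint_{|s|=r}\varphi(s)g(s)\,ds .
\]
Let $E_0$ be a Nehari optimizer with tail $D$ for zero preview, so that $\|E_0\|_\infty=\gamma_{R,0}$. The difference $E_0(1/s)-g(s)$ is analytic in $|s|\le1$. We may therefore replace $g(s)$ by $E_0(1/s)$ in the integral.

The Blaschke product $b:=a/\hat a$ cancels the poles of $g$. The maximum principle then gives $\|b(s)E_0(1/s)\|\le\gamma_{R,0}$ for $|s|\le1$. On $|s|=r$,
\[
|b(s)|\ge\frac{(r-\rho)^n}{2^n},\qquad |\varphi(s)|\le\frac{r^p}{(1-r)^{n+1}} .
\]
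Since $|a(z)|\le2^n$, the left side of \eqref{eq:suff} is at most the left side of \eqref{eq:pcond}. Since $c\ge|\det\tilde A|$, condition \eqref{eq:pcond} implies \eqref{eq:suff}. Hence $\gamma_\infty(K_{q,p})\le\gamma_{nc}$, and no controller does better.

To obtain \eqref{eq:pbound}, take $r=(1+\rho)/2\le e^{-(1-\rho)/2}$ and use $\gamma_{R,0}\le\gamma_{\infty,0}$. The three terms in the bracket are nonnegative, and the first one already forces $p\ge n-1$.

For the last claim, write $(I-zF)^{-1}\hat q(F)^{-1}=\sum_{k<n}\alpha_k(z)F^k$ with scalar functions $\alpha_k$ continuous on $\T$. Each matrix $CF^{p+1+k}D$ is a block of a Hankel matrix of norm $\gamma_{R,p}$. Thus \eqref{eq:Eq} gives $\|E\|_\infty\le2^n\max_\T\sum_k|\alpha_k|\cdot\gamma_{R,p}$.
\end{proof}

Let $p^*$ be the least $p$ with $\gamma_{\infty,p}=\gamma_{nc}$. Under the assumptions of Theorem~\ref{thm:main}, Lemma~\ref{lem:det} allows us to apply Lemma~\ref{lem:test} at $\gamma=\gamma_{nc}$. So $p^*$ is the first $p$ that passes the test \eqref{eq:test}. For a scalar disturbance, the data of the test are explicit:
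\begin{align}
\label{eq:scalarY}
M=\gamma_{nc}\sqrt c\;q/a,\qquad Y=(\gamma_{nc}\sqrt c)^{-1}\,\hat a(F)\hat q(F)^{-1}D .
\end{align}

With memory in the controller, the constant $\kappa$ in Theorem~\ref{thm:main} can be brought arbitrarily close to one. The proof inserts a narrow notch filter at the peak frequencies, which is a standard way to meet interpolation constraints on the stability boundary.

\begin{theorem}
\label{thm:regret}
Assume (i)--(iv) and $\gamma_{nc}>0$. There is a constant $\kappa$ such that, for all sufficiently large $p$, some stabilizing LTI controller $K$ with $p$ steps of preview satisfies
\begin{align}
\gamma_\infty(K)=\gamma_{nc}\qquad\text{and}\qquad
\gamma_R(K)\le\big(1+\kappa\,\gamma_{R,p}^{1/n}\big)\,\gamma_{R,p}.
\end{align}
\end{theorem}
\begin{proof}
If $\gamma_{R,p}=0$, then $E=0$ has tail $D$ and we are done. Otherwise, let $\zeta_1,\dots,\zeta_n$ be the zeros of $q$. For $\theta\in[1/2,1)$, define the stable filter
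\[
m(z):=\frac{\hat q(1/z)}{\hat q(\theta/z)}=\prod_{i=1}^n\frac{z-\zeta_i}{z-\theta\zeta_i}.
\]
For $z\in\T$ and $|\zeta|\le1$, we have $|z-\theta\zeta|\ge1-\theta$ and
\[
|z-\theta\zeta|^2-\theta|z-\zeta|^2=(1-\theta)(1-\theta|\zeta|^2)\ge0 .
\]
Therefore, on $\T$,
\begin{align}
\label{eq:notch}
|m|\le\theta^{-n/2},\qquad |m|\le(1-\theta)^{-n}|q| .
\end{align}

Put $Y:=\hat q(\theta F)\hat q(F)^{-1}D$. Note that
\[
\hat q(\theta F)\hat q(F)^{-1}-I=\sum_{j=1}^nq_j(\theta^j-1)F^j\hat q(F)^{-1},
\]
and that each $F^j\hat q(F)^{-1}$ is a fixed polynomial in $F$. Also, $\|W^{1/2}F^{p+1+k}\cL\|=\gamma_{R,p+k}\le\gamma_{R,p}$ for $k\ge0$. By Nehari's theorem, there is an $E'$ with tail $Y$ and
\[
\|E'\|_\infty\le\big(1+c_1(1-\theta)\big)\gamma_{R,p},
\]
where $c_1$ does not depend on $p$ or $\theta$. By \eqref{eq:rule}, $E:=E'm$ has tail $D$.

Choose $1-\theta=c_2\gamma_{R,p}^{1/n}$, where $c_2^n:=2^n(1+c_1)/(\gamma_{nc}\sqrt c)$. Then $\theta\ge1/2$ for large $p$. The second bound in \eqref{eq:notch} gives
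\[
\|E(z)\|\le2^{-n}\gamma_{nc}\sqrt c\,|q(z)|\le\gamma_{nc}\sqrt c\,|q(z)/a(z)|\qquad\forall z\in\T .
\]
So $E^*E\preceq\Psi$ by \eqref{eq:margin}, and the controller \eqref{eq:KE} attains $\gamma_{nc}$. The first bound in \eqref{eq:notch} gives $\|E\|_\infty\le\theta^{-n/2}(1+c_1(1-\theta))\gamma_{R,p}$, which is the regret estimate.
\end{proof}

\begin{remark}
In general, the factor cannot equal one for an LTI controller. Suppose that $n_d=1$ and $\|E\|_\infty=\gamma_{R,p}>0$. A maximizing vector $d\in\ell_2^+$ of $\Gamma_p$ satisfies $\|Ed\|=\|E\|_\infty\|d\|$, and its transform is nonzero almost everywhere. Hence $E^*E=\gamma_{R,p}^2$ on $\T$, and $\gamma_\infty(K)^2=\gamma_{nc}^2+\gamma_{R,p}^2$.
\end{remark}

The remaining two theorems involve the disturbances that are exactly worst-case for $K_{nc}$:
\[
\cN:=\{d\in\ell_2^+:\ J(K_{nc},d)=\gamma_{nc}^2\|d\|^2\}=\ker T .
\]
If (iii) holds and $\gamma_{nc}>0$, then $\Psi\succ0$ almost everywhere on $\T$, and so $\cN=\{0\}$. The operator $T$ need not be bounded below on $\cN^\perp$. It does, however, dominate $\cL^*\cL$ there, up to a constant.

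\begin{lemma}
\label{lem:coercive}
There is a constant $\kappa_0>0$ such that $|\cL d|^2\le\kappa_0\langle d,Td\rangle$ for all $d\in\ell_2^+$ orthogonal to $\cN$.
\end{lemma}

This lemma does not require (iii) or $\gamma_{nc}>0$. It is proved in the Appendix. We first use it to answer the question left open in \cite{LS26}. We regard \eqref{eq:Knc} and \eqref{eq:central} as linear maps from $(x(t),d(t),d(t+1),\dots)\in\R^n\times\ell_2^+$ to $u(t)$.

\begin{theorem}
\label{thm:central}
Assume (i)--(iv) and $\gamma_{nc}>0$. There are constants $p_0$ and $\kappa$ such that, for all $p\ge p_0$ and all $\gamma>\gamma_{nc}$, the central controller \eqref{eq:central} exists and differs from $K_{nc}$ by at most $\kappa\|\tilde A^p\|$ in operator norm.
\end{theorem}
\begin{proof}
Since $\cN=\{0\}$, Lemma~\ref{lem:coercive} gives $\cL^*\cL\preceq\kappa_0T$. For large $p$ we therefore have $\Gamma_p^*\Gamma_p\preceq T/2$. By \eqref{eq:formulas}, $\gamma_{\infty,p}=\gamma_{nc}$, so $\hat X$ exists for every $\gamma>\gamma_{nc}$. Moreover,
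\begin{align}
\label{eq:Omega}
\Omega:=\gamma^2I-T_\Phi-\Gamma_p^*\Gamma_p\succeq(\gamma^2-\gamma_{nc}^2)I+\frac{\cL^*\cL}{2\kappa_0},
\qquad\text{so}\qquad \|\cL\Omega^{-1}\cL^*\|\le2\kappa_0 .
\end{align}

Fix an initial state $\hat x_0=(x(0),d(0),\dots,d(p-1))$, and put $f(t):=d(t+p)$ for $t\ge0$. On the affine space of square-summable trajectories that start at $\hat x_0$, consider
\[
\mathcal J:=\sum_{t\ge0}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big)-\gamma^2\|f\|^2 .
\]
We compute its stationary value in two ways.

First, the augmented DARE gives $\mathcal J=\hat x_0^\top\hat X\hat x_0+\sum_{t\ge0}\eta(t)^\top\hat S\eta(t)$, where $\eta:=\mathrm{col}(u,f)+\hat K\hat x$. The trajectory with $\eta=0$ is square-summable, because $\hat X$ is stabilizing. It is a stationary point, with value $\hat x_0^\top\hat X\hat x_0$.

Second, since $\tilde A$ is Schur, $(e,f)\in\ell_2^+\times\ell_2^+$ are free coordinates for the trajectories. Summing \eqref{eq:stage} gives
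\[
\mathcal J=\|e\|^2+V(0)+\sum_{t\ge0}\phi(t)-\gamma^2\|f\|^2 .
\]
Split $w=w^0+w^f$ into the contributions of $d(0),\dots,d(p-1)$ and of $f$. Then $w^0(t)=0$ for $t\ge p$, and $w^f(t)=F^{p-t}\cL f$ for $t\le p$. The part of $\sum_{t\ge0}\phi(t)$ that is quadratic in $f$ equals the corresponding two-sided sum minus its terms with $t<0$. This is $\langle f,T_\Phi f\rangle+|\Gamma_pf|^2$. Collecting the other terms,
\[
\mathcal J=\|e\|^2+\hat x_0^\top\hat X^0\hat x_0+2(\Lambda\hat x_0)^\top\cL f-\langle f,\Omega f\rangle .
\]
Here $\hat X^0$ is symmetric with first block row $\hat X^0_1=[X,\ FD,\ \dots,\ F^pD]$, and
\[
\Lambda\hat x_0:=\tilde A^{p+1}x(0)+\sum_{t=0}^{p-1}\tilde A^{p-t}\big(B_dd(t)-C^\top Cw^0(t)\big).
\]
This expression for $\mathcal J$ has exactly one stationary point. Equating the two stationary values for all $\hat x_0$ gives
\[
\hat X=\hat X^0+\Lambda^\top\cL\Omega^{-1}\cL^*\Lambda,
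\qquad\text{hence}\qquad
\hat X_1-\hat X_1^0=F^{p+1}\cL\Omega^{-1}\cL^*\Lambda .
\]

By the Cauchy--Schwarz inequality, $\|\Lambda\|$ and $\|\hat X^0_1\|$ are bounded independently of $p$. Together with \eqref{eq:Omega}, this gives $\|\hat X_1-\hat X_1^0\|=O(\|\tilde A^p\|)$, uniformly in $\gamma$. The matrix inverted in \eqref{eq:central} is at least $R$. So replacing $\hat X$ by $\hat X^0$ changes \eqref{eq:central} by $O(\|\tilde A^p\|)$. The result of this replacement is \eqref{eq:Knc} truncated at $j=p$. The omitted terms have norm $\|K_vF^{p+1}\cL\|=O(\|\tilde A^p\|)$.
\end{proof}

We finish with the general case. Let
\[
\mu_p:=\sup\{|\Gamma_pd|^2:\ d\in\cN,\ \|d\|\le1\}.
\]
This is the formula for $\gamma_{R,p}^2$ with the disturbance restricted to $\cN$. The space $\cN$ is invariant under delay, and $\cL z^{-1}d=F\cL d$. Hence $\mathcal V:=\cL\cN\subseteq\R^n$ is $F$-invariant. The space $\ker W$ is also $F$-invariant. Let $F_0$ be the map that $F$ induces on $\mathcal V/(\mathcal V\cap\ker W)$. If this quotient is $\{0\}$, we regard $F_0$ as nilpotent.

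\begin{theorem}
\label{thm:gap}
Assume only (i), (ii) and (iv). There is a constant $\kappa$ such that, whenever $\kappa\gamma_{R,p}^2<1$,
\begin{align}
\label{eq:gap}
\mu_p\le\gamma_{\infty,p}^2-\gamma_{nc}^2\le\frac{\mu_p}{1-\kappa\gamma_{R,p}^2}.
\end{align}
Moreover, $\gamma_{\infty,p}=\gamma_{nc}$ for some finite $p$ if and only if $F_0$ is nilpotent. Otherwise,
\begin{align}
\gamma_{\infty,p}^2-\gamma_{nc}^2=(1+o(1))\,\mu_p=\Theta\big(p^{2(k-1)}\rho_0^{2p}\big),
\end{align}
where $\rho_0$ is the spectral radius of $F_0$, and $k$ is the largest size of a Jordan block of $F_0$ at an eigenvalue of modulus $\rho_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:formulas}, the gap is the supremum of $|\Gamma_pd|^2-\langle d,Td\rangle$ over unit vectors $d\in\ell_2^+$. It is nonnegative, and taking $d\in\cN$ gives the lower bound, for every $p$.

For the upper bound, write $d=d_0+d_1$ with $d_0\in\cN$ and $d_1\perp\cN$. The range of $\cL$ is finite-dimensional. Hence $\cL d_1=\cL f$ for some $f$ with $\|f\|\le c_1|\cL d_1|$, where $c_1$ is a fixed constant. Lemma~\ref{lem:coercive} then gives
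\[
|\Gamma_pd_1|^2=|\Gamma_pf|^2\le\delta\,\langle d,Td\rangle,\qquad \delta:=\kappa\gamma_{R,p}^2,\quad \kappa:=c_1^2\kappa_0 .
\]
If $\delta<1$, the Cauchy--Schwarz inequality yields
\[
|\Gamma_pd|^2\le\Big(\sqrt{\mu_p}\,\|d_0\|+\sqrt\delta\,\langle d,Td\rangle^{1/2}\Big)^2
\le\frac{\mu_p}{1-\delta}\|d_0\|^2+\langle d,Td\rangle .
\]
This proves \eqref{eq:gap}.

On the quotient space, $|W^{1/2}\cdot|$ is a norm, and $\cL$ maps the unit ball of $\cN$ onto a bounded neighborhood of zero. Hence $\mu_p$ lies between two fixed positive multiples of $\|F_0^{p+1}\|^2$. The remaining claims follow from the Jordan form of $F_0$ and from $\gamma_{R,p}\to0$.
\end{proof}

\section{Examples}

We first find the exact preview requirement for the system in \cite{LS26}:
\[
A=\bmtx3&1\\-1&-2\emtx,\quad B_d=\bmtx1\\1\emtx,\quad B_u=\bmtx3\\-1\emtx,\quad Q=3I,\quad R=1 .
\]
Minimizing the cost at each frequency gives
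\[
\Phi(e^{\mathrm i\omega})=\frac{225-6\cos\omega}{142+98\cos\omega-20\cos^2\omega}.
\]
The maximum is at $\omega=\pi$, so $\gamma_{nc}^2=77/8$. The other data, rounded, are
\[
G(z)\approx\frac{-9.507}{1+0.5629z}+\frac{3.305}{1-0.0829z},\qquad
q(z)\approx(z+1)(z-0.0849),\qquad c\approx0.5498 .
\]
With $Y$ from \eqref{eq:scalarY}, the norm in \eqref{eq:test} is about $1.68$ for $p=2$ and about $0.95$ for $p=3$. Hence
\[
\gamma_{\infty,p}=\gamma_{nc}=\sqrt{77/8}\quad\text{if and only if}\quad p\ge3 .
\]
The static controller is already optimal at this preview length. For $p=3$, the left side of \eqref{eq:suff} is at most $2.26$, while the right side is about $2.30$. The regret does not saturate: $\gamma_{R,3}\approx1.40$, and $\gamma_{R,p}>0$ for every $p$.

Next, we show that assumption (iii) cannot be removed from Theorem~\ref{thm:main}, and that the dependence on $\det\tilde A$ is sharp. For $0\le\epsilon<1/2$, let
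\[
A=\bmtx\epsilon&0\\ \epsilon-\tfrac12&1\emtx,\quad B_d=\bmtx1\\1\emtx,\quad B_u=\bmtx0\\1\emtx,\quad Q=I,\quad R=2 .
\]
The DARE gives $X_{22}=2$, $X_{21}=(2\epsilon-1)/(2-\epsilon)$ and $H=4$. The eigenvalues of $\tilde A$ are $\epsilon$ and $1/2$. For $z\in\T$,
\[
\Phi(z)=\frac{3}{2|z-\epsilon|^2},\qquad G(z)=\frac{3}{2(2-\epsilon)}\cdot\frac1{1-z/2}.
\]
It follows that $\gamma_{nc}^2=3/(2(1-\epsilon)^2)$ and $\gamma_{R,p}=2^{-p}/(2-\epsilon)$.

If $\epsilon=0$, then $\Phi$ is constant and \eqref{eq:formulas} gives $\gamma_{\infty,p}^2=3/2+4^{-p-1}$. No finite preview attains $\gamma_{nc}$. If $\epsilon>0$, a spectral factor of $\Psi$ is $M(z)=\gamma_{nc}\sqrt\epsilon\,(z-1)/(z-\epsilon)$. The test \eqref{eq:test} becomes $2^{-p}\le\gamma_{nc}\sqrt\epsilon$. Therefore, as $\epsilon\to0$,
\[
p^*=\left\lceil\log_4\frac{2(1-\epsilon)^2}{3\epsilon}\right\rceil
=\frac{\log(1/|\det\tilde A|)}{2\log(1/\rho)}+O(1).
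\]
In this family $n$ and $\rho$ are fixed, and $\gamma_{R,0}/\gamma_{nc}$ is bounded. Condition \eqref{eq:pcond} gives the same leading term with $\rho$ replaced by any $r\in(\rho,1)$. So the exponent $1/2$ in \eqref{eq:pcond} cannot be lowered.

Finally, the condition $\gamma_{nc}>0$ is also needed. The scalar plant with $A=2$, $B_u=B_d=R=1$ and $Q=0$ satisfies (i)--(iv). It has $\gamma_{nc}=0$ and $\gamma_{\infty,p}=2^{-p}$.

\section{CONCLUSIONS}

This paper showed that finite preview attains the non-causal $H_\infty$ norm under the assumptions of \cite{LS26}, provided that this norm is nonzero. Under the same conditions, exact $H_\infty$ optimality is compatible with asymptotically optimal regret, and the central controller converges to the non-causal controller. In the general case, the gap is governed by the disturbances that are exactly worst-case for the non-causal controller. We have not determined the best dependence of the bound \eqref{eq:pbound} on $n$. The extension to output feedback is also left open.

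\appendix
This appendix proves Lemma~\ref{lem:coercive}.

\begin{proof}
If $\Psi\equiv0$, then $\cN=\ell_2^+$ and there is nothing to prove. Otherwise, we work with the delay variable $\lambda=1/z$. Polynomials in $\lambda$ map $\ell_2^+$ into itself. All adjoints of operators below are taken on $\ell_2^+$.

\emph{A lower bound for $T$.} Choose a real polynomial $\pi(\lambda)$ without zeros on $\T$ such that $\pi\Psi$ is a polynomial matrix. Write its Smith form as
\[
\pi\Psi=U\bmtx\mathrm{diag}(s_1,\dots,s_k)&0\\0&0\emtx\bmtx V_1\\V_2\emtx,
\qquad \bmtx Z_1&Z_2\emtx:=\bmtx V_1\\V_2\emtx^{-1}.
\]
The two outer factors are unimodular, so $Z_1$ and $Z_2$ are polynomial matrices. The $s_i$ are nonzero polynomials that divide $s_k$. On $\T$, therefore,
\[
\Psi\succeq\frac{\Psi^*\Psi}{\|\Psi\|_\infty}\succeq c_1|s_k|^2\,V_1^*V_1
\]
for some $c_1>0$. By reflecting zeros across $\T$, we obtain a real polynomial $s$ with no zeros in $|\lambda|<1$ and with $|s|=|s_k|$ on $\T$. Then
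\begin{align}
\label{eq:Tlower}
\langle d,Td\rangle\ge c_1\|sV_1d\|^2\qquad\forall d\in\ell_2^+ .
\end{align}

\emph{The projection onto $\cN$.} By \eqref{eq:Tlower}, every $d\in\cN$ satisfies $V_1d=0$. Since $d=Z_1V_1d+Z_2V_2d$ and $\Psi Z_2=0$, it follows that $\cN=Z_2\ell_2^+$. If $k=n_d$, then $\cN=\{0\}$. Otherwise $Z_2^*Z_2\succ0$ on $\T$, so it has a spectral factor $M$ with stable inverse. The stable system $\Theta:=Z_2M^{-1}$ is an isometry from $\ell_2^+$ onto $\cN$, and the orthogonal projection onto $\cN$ is $\Pi=\Theta\Theta^*$. In both cases, $\Pi$ maps exponentially decaying sequences to exponentially decaying sequences.

\emph{The estimate.} Fix $\xi\in\R^n$. The sequence $(\cL^*\xi)(t)=D^\top\tilde A^t\xi$ decays exponentially. Hence so do
\[
y:=(I-\Pi)\cL^*\xi\qquad\text{and}\qquad y_1:=Z_1^*y .
\]
The Taylor coefficients $\sigma_j$ of $1/s$ grow at most polynomially. So
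\[
y_2(t):=\sum_{j\ge0}\sigma_j\,y_1(t+j),\qquad t\ge0,
\]
decays exponentially and satisfies $s^*y_2=y_1$. The map $\xi\mapsto y_2$ is linear on a finite-dimensional space, so $\|y_2\|\le c_2|\xi|$ for some $c_2>0$.

Now let $d\perp\cN$. Since $y$ is orthogonal to $Z_2V_2d\in\cN$,
\[
\xi^\top\cL d=\langle y,d\rangle=\langle y,Z_1V_1d\rangle=\langle y_1,V_1d\rangle=\langle y_2,sV_1d\rangle .
\]
Taking the supremum over $|\xi|=1$ and applying \eqref{eq:Tlower} gives $|\cL d|^2\le(c_2^2/c_1)\langle d,Td\rangle$.
\end{proof}

\end{document}
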